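\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\fs}[1]{\hat{\mathbf{#1}}^{(k)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rankt}{\operatorname{rank}_{\mathrm t}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Tensor Restricted Isometry via a Five-Point Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that a subgaussian measurement map has the tensor restricted isometry property (TRIP) on $n_1\times n_2\times n_3$ tensors of tubal rank at most $r$. For distortion $\delta$ and failure probability $\epsilon$, the required number of measurements is of order $\delta^{-2}\max\{r(n_1+n_2)n_3,\log(1/\epsilon)\}$. This is the main theorem of Xu's paper on tensor completion by low-rank approximation pursuit, where it is derived from covering numbers and a chaining theorem. We use neither nets nor chaining. When a tensor is written as a t-product of two factors, its distortion is a quartic form in the factors. The fourth-difference identity shows that if such a form is large at one point of a ball, then five translates of a set on which it is large cover the ball. Comparing volumes reduces the theorem to a tail bound for one fixed tensor, which we also prove.
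\end{abstract}

\section{Introduction}

The tensor singular value decomposition (t-SVD) \cite{KM2011,Lu2020} assigns a tubal rank to every third-order tensor. In tensor sensing one observes $\mathbf b=\Phi(\T Y)$, where $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ is linear, and tries to recover $\T Y$ from the problem
\begin{equation}\label{eq:sensing}
\min_{\T X}\ \rankt(\T X)\quad\text{s.t.}\quad \Phi(\T X)=\mathbf b .
\end{equation}
Xu \cite{Xu2020} proposed a greedy method for (\ref{eq:sensing}) and bounded its error under the tensor restricted isometry property (TRIP) of \cite{Zhang2019a}. The main theorem of that paper \cite[Theorem 2]{Xu2020} says that a subgaussian map has the TRIP with high probability once $m$ is of order $r(n_1+n_2)n_3$.

The proof in \cite{Xu2020} builds nets for the three t-SVD factors at every scale. It then applies a result of Dirksen \cite{D2016}, which rests on generic chaining. Zhang et al.\ \cite{Zhang2019b} had earlier reached the same order of measurements for independent entries, using similar nets and a bound for suprema of chaos processes. That method was applied to other tensor formats in \cite{RSS2017}.

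The most elementary earlier argument that we know is the one of Cand\`es and Plan \cite{CP2011} for matrices, the case $n_3=1$. It also starts from a tail bound at one point. It then bounds the size of nets in normed balls, chooses a net for each SVD factor, checks that the products form a net, and takes a union bound. Finally it passes from the net to all matrices of rank $r$, by splitting an error of rank $2r$ in two and solving an inequality for the unknown supremum. Chiclana \cite{C2026} has recently put this last step in a general form. Zhang and Kileel \cite{ZK2025} treat the distortion as a polynomial, as we do. They use finite norming sets obtained from algebraic geometry, and their bound has an extra logarithmic factor.

Our proof replaces the whole passage from one point to all points by a single lemma, Lemma \ref{lem:five}, whose proof is one identity and one comparison of volumes. No tensor is approximated by another, so there is no approximation error to control.

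The ingredients have classical sources. The identity is a special case of the polarization formula of Mazur and Orlicz \cite{MO1934}. The idea of bounding a random polynomial by showing that it is large on a set of appreciable measure, and then integrating, goes back to Salem and Zygmund \cite{SZ1954}. Related uses of averaging appear in Barvinok's comparison of maxima with moments \cite{B2002} and in PAC-Bayesian bounds for random tensors \cite{A2025}. The volume estimate inside Lemma \ref{lem:five} is of Remez type, and with other constants it also follows from the inequality of Brudnyi and Ganzburg \cite{BG1973}. We do not rely on these results. What we have not seen elsewhere is the proof of the volume estimate by five translates, and its use on the space of factors to prove a restricted isometry property.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove \cite[Theorem 2]{Xu2020} with its full dependence on the dimensions, the rank, the distortion, the failure probability and the subgaussian parameter. The constant is explicit.
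\item The proof uses only the t-SVD, which defines the tubal rank, together with Markov's inequality and Fubini's theorem.
\item For completeness, we give a short derivation of the two convergence estimates of \cite{Xu2020}.
\end{itemize}

Section II fixes the notation. Section III states and proves the main theorem. Section IV treats the convergence of the greedy method and is not needed for Section III.

\section{Notations and Preliminaries}

\subsection{Notations}

Bold script letters denote real third-order tensors, bold capitals denote matrices, and bold lowercase letters denote vectors. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner product and its norm, and $\vol$ for Lebesgue measure. The $i$-th coordinate of $\Phi(\T X)$ is $\Phi_i(\T X)$. Logarithms are natural. As in \cite{Xu2020} we take $1\le r\le n_1\le n_2$, and we put
\[
d=r(n_1+n_2)n_3 .
\]

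\subsection{Discrete Fourier Transformation (DFT)}

Apply the unnormalized DFT to each tube $\T A(i,j,:)$. The frontal slices $\fs A$, $1\le k\le n_3$, of the result are the \emph{Fourier slices} of $\T A$. Parseval's identity and the definition of the tensor spectral norm read
\begin{equation}\label{eq:norms}
\|\T A\|_F^2=\frac1{n_3}\sum_{k}\|\fs A\|_F^2,
\qquad
\|\T A\|:=\max_k\|\fs A\|_{2\to2}.
\end{equation}
The second expression is a norm because the DFT is linear and injective.

\subsection{T-product and T-SVD}

We recall the definitions from \cite{KM2011,Lu2020}. The t-product $\T A*\T B$ is the matrix product in which the entries are tubes, multiplied by circular convolution. It is bilinear, and its Fourier slices are $\fs A\fs B$. By (\ref{eq:norms}),
\begin{equation}\label{eq:product}
\|\T A*\T B\|_F\le\|\T A\|\,\|\T B\|_F .
\end{equation}
The transpose $\T A^*$ is the real tensor with Fourier slices $(\fs A)^*$.

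A t-SVD of $\T X$ is a factorization $\T X=\T U*\T S*\T V^*$ into real tensors such that every $\fs X=\fs U\fs S(\fs V)^*$ is a matrix SVD with nonincreasing singular values. It is obtained by choosing conjugate SVDs for conjugate pairs of Fourier slices, and real SVDs for the self-conjugate slices. The tubal rank counts the nonzero diagonal tubes of $\T S$. Equivalently,
\begin{equation}\label{eq:rank}
\rankt(\T X)=\max_k\operatorname{rank}\fs X .
\end{equation}
We set
\[
\mathscr T_r=\{\T X\in\R^{n_1\times n_2\times n_3}:\ \rankt(\T X)\le r,\ \|\T X\|_F\le1\}.
\]

\section{TRIP}

\begin{dfn}[TRIP \cite{Zhang2019a}]
The \emph{distortion} of $\T X$ under a linear map $\Phi$ is
\[
q(\T X)=\|\Phi(\T X)\|_2^2-\|\T X\|_F^2 .
\]
The TRIP constant $\delta_r$ is the least number such that $|q(\T X)|\le\delta_r\|\T X\|_F^2$ whenever $\rankt(\T X)\le r$. By homogeneity, $\delta_r=\max_{\mathscr T_r}|q|$.
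\end{dfn}

\begin{dfn}[Subgaussian ensemble]\label{def:subg}
A random linear map $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ is \emph{subgaussian with parameter} $\alpha\ge1$ if, for each fixed $\T X\in\mathscr T_r$, the coordinates $\Phi_i(\T X)$ are independent and
\[
\E\|\Phi(\T X)\|_2^2=\|\T X\|_F^2,
\qquad
\E\exp\big(m\,\Phi_i(\T X)^2/\alpha\big)\le2\quad(1\le i\le m).
\]
\end{dfn}

The theorem in \cite{Xu2020} takes the parameter $\alpha$ from \cite{D2016} and the term ``$L$-subgaussian ensemble'' from \cite{RSS2017}. Definition \ref{def:subg} covers both notions. Up to scaling of $\T X$, its conditions are among those of \cite[Definition 4.4]{D2016} for the unit tensors of tubal rank at most $r$.

A normalized $L$-subgaussian ensemble has $\Phi_i(\T X)=m^{-1/2}\langle\T A_i,\T X\rangle$, where the entries $a$ of all the $\T A_i$ are independent, have mean zero and variance one, and satisfy $\E e^{ta}\le e^{L^2t^2/2}$ for all real $t$. For $\|\T X\|_F\le1$, independence gives the same exponential bound for $\zeta=\langle\T A_i,\T X\rangle$. With an independent standard normal variable $g$,
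\[
\E e^{\zeta^2/(3L^2)}=\E e^{\sqrt{2/3}\,g\zeta/L}\le\E e^{g^2/3}=\sqrt3 .
\]
So Definition \ref{def:subg} holds with $\alpha=3L^2$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be subgaussian with parameter $\alpha$, and let $\delta,\epsilon\in(0,1)$. Then
\begin{equation}\label{eq:tail}
\Prob(\delta_r>\delta)\le10\cdot3^{d}\exp\Big(-\frac{m\delta^2}{(108\,\alpha)^2}\Big).
\end{equation}
In particular, $\delta_r\le\delta$ with probability at least $1-\epsilon$ whenever
\begin{equation}\label{eq:m}
m\ge40000\,\alpha^2\delta^{-2}\max\{r(n_1+n_2)n_3,\ \log(1/\epsilon)\}.
\end{equation}
\end{theorem}

The hypothesis of \cite[Theorem 2]{Xu2020}, where the failure probability is written both as $\epsilon$ and as $\eta$, is
\[
m\ge C\alpha^2\delta^{-2}\max\{(r^2n_3+n_1rn_3+n_2rn_3)\log2,\ \log(1/\epsilon)\}.
\]
For $C=60000$ this implies (\ref{eq:m}), so Theorem \ref{thm:main} contains that theorem. We have not optimized the constants.

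The proof uses three lemmas. The first describes $\mathscr T_r$ as the image of a ball of dimension $d$.

\begin{lemma}[Two factors]\label{lem:factor}
Let $\mathscr K$ be the closed unit ball of the norm $\max\{\|\T Q\|,\|\T W\|_F\}$ on the space of pairs $(\T Q,\T W)\in\R^{n_1\times r\times n_3}\times\R^{r\times n_2\times n_3}\cong\R^d$. Then
\[
\mathscr T_r=\{\T Q*\T W:\ (\T Q,\T W)\in\mathscr K\}.
\]
\end{lemma}

\begin{proof}
Each such product lies in $\mathscr T_r$ by (\ref{eq:product}) and (\ref{eq:rank}). Conversely, let $\T X\in\mathscr T_r$ have t-SVD $\T U*\T S*\T V^*$. Put $\T Q=\T U(:,1{:}r,:)$ and $\T W=\T Q^**\T X$. The columns of $\fs Q$ are orthonormal, and their span contains the range of $\fs X$. Hence $\T Q*\T W=\T X$ and $\|\T Q\|=\|\T Q^*\|=1$. By (\ref{eq:product}), $\|\T W\|_F\le1$.
\end{proof}

The second lemma passes from one point to all points.

\begin{lemma}[Five points]\label{lem:five}
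Let $\mathscr K$ be the closed unit ball of a norm on $\R^d$, and let $p$ be a real homogeneous polynomial of degree four on $\R^d$ with random coefficients. For every $\delta>0$,
\[
\Prob\Big(\max_{\mathscr K}|p|>\delta\Big)\le5\cdot3^d\sup_{\mathbf z\in\mathscr K}\Prob\big(|p(\mathbf z)|>\delta/54\big).
\]
\end{lemma}

\begin{proof}
For all $\mathbf x,\mathbf y\in\R^d$, the function $t\mapsto p(\mathbf y+t\mathbf x)$ equals $p(\mathbf x)t^4$ plus a polynomial of degree at most three. Taking its fourth difference gives
\begin{equation}\label{eq:five}
24\,p(\mathbf x)=p(\mathbf y-2\mathbf x)-4p(\mathbf y-\mathbf x)+6p(\mathbf y)-4p(\mathbf y+\mathbf x)+p(\mathbf y+2\mathbf x).
\end{equation}
Let $\mathscr B=\{\mathbf z\in\mathscr K:|p(\mathbf z)|>\delta/54\}$, and suppose that $|p(\mathbf x)|>\delta$ for some $\mathbf x\in\mathscr K$. The absolute values of the five coefficients in (\ref{eq:five}) sum to $16$. So for every $\mathbf y\in\mathscr K$ there is a $j\in\{-2,\dots,2\}$ with
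\[
|p(\mathbf y+j\mathbf x)|>\frac{24}{16}\,\delta=3^4\cdot\frac{\delta}{54}.
\]
The point $(\mathbf y+j\mathbf x)/3$ lies in $\mathscr K$, and by homogeneity it lies in $\mathscr B$. Thus the five sets $3\mathscr B-j\mathbf x$ cover $\mathscr K$, and $\vol\mathscr K\le5\cdot3^d\vol\mathscr B$. By Markov's inequality and Fubini's theorem,
\[
\Prob\Big(\max_{\mathscr K}|p|>\delta\Big)
\le\frac{5\cdot3^d}{\vol\mathscr K}\,\E\vol\mathscr B
=\frac{5\cdot3^d}{\vol\mathscr K}\int_{\mathscr K}\Prob\big(|p(\mathbf z)|>\delta/54\big)\,\mathrm d\mathbf z .
\qedhere
\]
\end{proof}

The third lemma is the standard Bernstein bound for a fixed tensor. We include its proof.

\begin{lemma}[One tensor]\label{lem:one}
Let $\Phi$ be subgaussian with parameter $\alpha$. For $\T X\in\mathscr T_r$ and $0<t\le1$,
\[
\Prob\big(|q(\T X)|>t\big)\le2\exp\Big(-\frac{mt^2}{4\alpha^2}\Big).
\]
\end{lemma}

\begin{proof}
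Put $\xi_i=m\,\Phi_i(\T X)^2/\alpha\ge0$, so that $\E e^{\xi_i}\le2$. For $|\lambda|\le1$, comparing power series gives $e^{\lambda\xi_i}\le1+\lambda\xi_i+\lambda^2(e^{\xi_i}-1)$. Hence
\[
\E e^{\lambda\xi_i}\le1+\lambda\E\xi_i+\lambda^2\le e^{\lambda\E\xi_i+\lambda^2}.
\]
By independence, the sum $Z=\sum_i(\xi_i-\E\xi_i)=m\,q(\T X)/\alpha$ satisfies $\E e^{\lambda Z}\le e^{m\lambda^2}$. Markov's inequality with $\lambda=\pm t/(2\alpha)$ now gives $\Prob(\pm Z>mt/\alpha)\le e^{-mt^2/(4\alpha^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $q$ is a quadratic form and the t-product is bilinear, $p(\T Q,\T W)=q(\T Q*\T W)$ is a homogeneous polynomial of degree four on $\R^d$. By Lemma \ref{lem:factor}, $\delta_r=\max_{\mathscr K}|p|$, and Lemma \ref{lem:five} gives
\begin{equation}\label{eq:transfer}
\Prob(\delta_r>\delta)\le5\cdot3^d\sup_{\T X\in\mathscr T_r}\Prob\big(|q(\T X)|>\delta/54\big).
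\end{equation}
Lemma \ref{lem:one} with $t=\delta/54$ yields (\ref{eq:tail}). Finally, $d\ge2$ gives $\log(10\cdot3^d/\epsilon)\le3.3\max\{d,\log(1/\epsilon)\}$. Since $3.3\cdot108^2<40000$, condition (\ref{eq:m}) makes the right side of (\ref{eq:tail}) at most $\epsilon$.
\end{proof}

The order $d$ is necessary, for the reason given in \cite{CP2011} for matrices. The tensors supported on the first $r$ horizontal slices have tubal rank at most $r$ and form a subspace of dimension $rn_2n_3\ge d/2$. Hence $\delta_r<1$ forces $m\ge d/2$.

\section{Convergence Analysis}

We first recall the two algorithms of \cite{Xu2020}. Let $\Phi^\dagger$ be the Moore--Penrose inverse of $\Phi$. Then $P=\Phi^\dagger\Phi$ is an orthogonal projector and $\Phi P=\Phi$. We read the right inverse $\Phi^{-1}$ of \cite{Xu2020} as $\Phi^\dagger$, because the proof there uses that $\Phi^{-1}\Phi$ is an orthogonal projector.

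Fix $1\le s\le n_1$ and set $\T Y_0=0$. Step $k\ge1$ computes a t-SVD $\T U_k*\T S_k*\T V_k^*$ of the residual
\[
\T R_k=\Phi^\dagger\big(\mathbf b-\Phi(\T Y_{k-1})\big)=P(\T Y-\T Y_{k-1})
\]
and forms its leading terms $\T M_{k,j}=\T U_k(:,j,:)*\T S_k(j,j,:)*\T V_k(:,j,:)^*$ for $1\le j\le s$. The new iterate $\T Y_k$ minimizes $\|P(\T Y-\T Z)\|_F$ over $\T Z$ in a subspace. In the standard version (LRAP4TS), this subspace is spanned by all $\T M_{i,j}$ with $i\le k$. In the economic version (ELRAP4TS), it is spanned by $\T Y_{k-1},\T M_{k,1},\dots,\T M_{k,s}$. Normalizing the terms, as \cite{Xu2020} does, leaves these subspaces unchanged.

The next statement contains \cite[Theorems 3 and 4]{Xu2020}, where the rate is $\sqrt{1-1/n_1}$ for every $s$. The proof is the usual matching pursuit comparison \cite{W2015,Xu2020}, made with the whole truncated t-SVD.

\begin{theorem}
Let $\tau=\sqrt{1-s/n_1}$. In both versions, $\|\T R_{k+1}\|_F\le\tau^k\|\Phi^\dagger\mathbf b\|_F$ for all $k\ge0$. If also $\rankt(\T Y)\le r$, $sk+r\le r_0$ and $\delta_{r_0}<1$, then
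\[
\|\T Y_k-\T Y\|_F\le\frac{\|\Phi\|_{F\to2}\,\|\Phi^\dagger\mathbf b\|_F}{\sqrt{1-\delta_{r_0}}}\;\tau^k .
\]
\end{theorem}

\begin{proof}
Let $k\ge1$ and $\T M=\sum_{j\le s}\T M_{k,j}$. Subtracting $\T M$ from $\T R_k$ removes the $s$ largest of the $n_1$ singular values of every Fourier slice. So $\|\T R_k-\T M\|_F\le\tau\|\T R_k\|_F$ by (\ref{eq:norms}). The tensor $\T Z=\T Y_{k-1}+\T M$ is admissible in both versions, and therefore
\[
\|\T R_{k+1}\|_F\le\|P(\T Y-\T Z)\|_F=\|P(\T R_k-\T M)\|_F\le\tau\|\T R_k\|_F .
\]
Since $\T R_1=\Phi^\dagger\mathbf b$, the first claim follows.

The iterate $\T Y_k$ is a linear combination of $sk$ tensors of tubal rank at most one. By (\ref{eq:rank}), $\rankt(\T Y-\T Y_k)\le sk+r\le r_0$. Hence
\[
\sqrt{1-\delta_{r_0}}\,\|\T Y-\T Y_k\|_F\le\|\Phi(\T Y-\T Y_k)\|_2=\|\Phi(\T R_{k+1})\|_2\le\|\Phi\|_{F\to2}\|\T R_{k+1}\|_F ,
\]
which gives the second claim.
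\end{proof}

\section{Conclusion}

The TRIP constant is the maximum modulus of a quartic form on a ball of dimension $r(n_1+n_2)n_3$. The five-point identity (\ref{eq:five}) bounds the tail of this maximum by the tail at a single point, and this proves the TRIP for subgaussian maps with a number of measurements of optimal order in the dimensions and the rank. The reduction (\ref{eq:transfer}) holds for every random linear map, so it applies to any ensemble with a known tail bound for one tensor. For $n_3=1$ the same argument proves the restricted isometry property for low-rank matrices.

\end{document}
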